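\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref,natbib}
\newtheorem{theorem}{Theorem}\newtheorem{proposition}{Proposition}\newtheorem{lemma}{Lemma}\newtheorem{corollary}{Corollary}
\theoremstyle{definition}\newtheorem{definition}{Definition}\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}\newcommand{\X}{\mathcal X}
\title{Inheritance Is an Exponent:\\ \large How Much Single-Parent Search Can Gain over Best-of-$N$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An LLM-guided search calls a mutation operator $T$ times, each time on a candidate it has already produced. How many independent samples are these calls worth? We model the operator as a Markov kernel with an equilibrium, from which fresh candidates are drawn, and show that the answer is governed by one statistic of mutation without selection. This statistic, the inheritance time $\theta$, is the best exponent in a H\"older inequality for the stationary walk. If $\theta$ is finite, then no selection rule and no verifier can move the output more than $\gamma\log T$ from equilibrium in relative entropy, or reach with constant probability a set of mass much below $T^{-\gamma}$. Here $\gamma=\theta$ for reversible operators and $\gamma=\theta+\sqrt{2\theta(\theta-1)}$ in general. Conversely, for every mixing operator and every $r<\theta$, there are quality functions on its product spaces for which noisy keep-if-better search, with logarithmic minibatches and $T$ evaluations in all, beats noiseless best-of-$T^r$. The dimension-free exponent of search is therefore exactly $\theta$ for reversible mixing operators. For all mixing operators it lies between $\theta$ and $(1+\sqrt2)\theta$, and the constant $1+\sqrt2$ is optimal. For quality that is additive over $n$ finite, independently mutating modules, and $1\ll\log T\ll n$, we find the best attainable level to first order from correlations of unselected walks. A procedure that sees only noisy scores attains it.
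\end{abstract}

\section{Introduction}
Systems such as FunSearch and AlphaEvolve \citep{romera2024,novikov2025} spend their budget on asking a language model to modify its own earlier outputs. The alternative is to draw independent candidates and keep the best. Which use of the budget is better, and by how much, should depend on how much a child inherits from its parent.

\citet{li2026} proposed to decide such questions from \emph{calibration walks}, in which the mutation operator runs without selection. For a reversible operator and logistic comparison noise, re-evaluated keep-if-better search has an exponential tilt of the walk's equilibrium as its stationary law. This law does not involve the budget or the strength of inheritance. In Li's experiments both mattered: finite runs ended below the tilt in some settings and above it in others, and on bin packing the error followed the parent--child correlation. Allowing other search rules raises a further difficulty. In a one-dimensional Gaussian model the optimum over all rules is known \citep{brandenberger2026}, but for a general kernel the freedom to return to earlier candidates can give an exponential speed-up \citep{azarmehr2026cat}.

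We identify the property of the calibration walk that controls this speed-up. We call it the inheritance time $\theta$ (Definition~\ref{def:theta}). It is a rare-event version of the integrated autocorrelation time, and equals $(1+\rho)/(1-\rho)$ for Gaussian autoregressive mutation with correlation $\rho\ge0$. The results below concern searches in which each child has one parent and fresh candidates come from the equilibrium.
\begin{enumerate}
\item \textbf{$T$ calls are worth at most $T^\gamma$ independent samples,} where $\gamma=\theta$ for reversible operators and $\gamma=\theta+\sqrt{2\theta(\theta-1)}$ otherwise (Theorem~\ref{thm:ceiling}). The bound needs $\theta<\infty$ and holds at every budget, for every quality function, verifier and selection rule. It makes the tilt a rigorous upper estimate, at a temperature set by the budget (Corollary~\ref{cor:tilt}).
\item \textbf{Noisy keep-if-better attains every exponent below $\theta$,} for every mixing operator, on suitably constructed quality functions of many modules and with minibatches of size $O(\log T)$ (Theorem~\ref{thm:attain}).
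\item \textbf{Irreversibility is worth at most a factor $1+\sqrt2$ in the exponent.} For mixing operators the best dimension-free exponent is exactly $\theta$ in the reversible case and at most $(1+\sqrt2)\theta$ in general. The constant cannot be lowered (Theorem~\ref{thm:main}).
\item \textbf{For additive quality the optimal level can be read off calibration data.} With $n$ finite modules and $1\ll\log T\ll n$, it is $(h+o(1))\sqrt{2\log T}$ standard deviations above the equilibrium mean. For reversible mutation, $h=\sum_{k\ge0}\sqrt{\rho_{2k}-\rho_{2k+2}}$, where $\rho_k$ is the lag-$k$ autocorrelation of quality. Noisy scores suffice to reach this level (Theorem~\ref{thm:additive}).
\end{enumerate}
The upper bounds come from following the lineage of the output. Selection can add only $\ell\log T$ units of relative entropy to its last $\ell$ generations, and $\theta$ limits how long the addition persists.

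\section{Setting}
Candidates form a standard Borel space $\X$. The \emph{mutation operator} is a Markov kernel $K$ on $\X$ with an invariant probability $\pi$, its equilibrium, which is not a point mass. For a finite measure $\mu$, let $P^L_\mu$ be the measure on paths $(W_0,\dots,W_L)$ that start from $\mu$ and move by $K$. The calibration walk has $\mu=\pi$. Norms are those of $L^r(\pi)$, and $D(\cdot\|\cdot)$ is relative entropy.

\begin{definition}[Search with budget $T$]\label{def:search}
A search is a sequence of candidates $X_1,\dots,X_T$ adapted to a filtration $(\mathcal F_t)$, with $\mathcal F_{t-1}$-measurable parent indices $p(t)\in\{0,\dots,t-1\}$. Given $\mathcal F_{t-1}$, the candidate $X_t$ has law $K(X_{p(t)},\cdot)$ if $p(t)\ge1$, and is a fresh draw from a fixed law $\pi_{\mathrm{root}}$ if $p(t)=0$. The output is $X_J$, for an arbitrary random index $J$.
\end{definition}
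The filtration may contain noisy scores, exact qualities or complete knowledge of $K$. Populations, islands, annealing, restarts and tree search are all allowed.

\paragraph{Regimes R and C.} As in \citet{li2026}, keep-if-better search holds one incumbent and replaces it by its child when the child has the higher score. Regime R scores both afresh at each comparison. Regime C scores each candidate once. A score is the mean of a minibatch of $m$ evaluations. Whenever we analyse a particular procedure, an evaluation returns the true quality plus independent noise $\varepsilon$ with $\E e^{\lambda\varepsilon}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$, where $\sigma>0$ is fixed.

\begin{definition}[Inheritance time]\label{def:theta}
The inheritance time $\theta=\theta(K)\in[1,\infty]$ is the infimum of the $r\ge1$ for which the calibration walk satisfies
\begin{equation}\label{eq:holder}
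\E\prod_{k=0}^Lg_k(W_k)\le\prod_{k=0}^L\|g_k\|_r\qquad\text{for all $L$ and all bounded }g_0,\dots,g_L\ge0.
\end{equation}
\end{definition}
If $\theta$ is finite, \eqref{eq:holder} holds at $r=\theta$ by continuity. We have $\theta=1$ exactly when the $W_k$ are independent. Inequalities of this form go back to \citet{guerra1975} and \citet{klein1982}.

\paragraph{The search exponent.} The operator $K^{\otimes n}$ mutates each of $n$ modules independently. Let $\Gamma(K)$ be the supremum of the $r$ with the following property. For arbitrarily large $T$ there are an $n$, a set $A\subseteq\X^n$ with $\pi^{\otimes n}(A)\le T^{-r}$, and a search with budget $T$, operator $K^{\otimes n}$ and root law $\pi^{\otimes n}$ that visits $A$ with probability at least $1/2$. Independent sampling needs at least of order $T^r$ draws to do the same.

\paragraph{Assumptions (start and mixing).} The upper bounds assume $\pi_{\mathrm{root}}\le B\pi$ for a constant $B\ge1$. The lower bounds take $B=1$ and assume that $K$ is \emph{mixing}: $K^jg\to\int g\,\mathrm d\pi$ in $L^1(\pi)$ for every bounded $g$. Finite irreducible aperiodic kernels are mixing. Reversibility is assumed only where stated.

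\section{A ceiling for every search}
\subsection{Inheritance in terms of entropy}
Parts (a) and (b) of the first lemma are the known duality between H\"older-type inequalities and subadditivity of entropy \citep{carlen2009}. We write $Q_k$ for the $k$-th marginal of a law $Q$ on paths.

\begin{lemma}[Entropy form]\label{lem:entropy}
(a) If $\theta<\infty$, every law $Q$ on $\X^{L+1}$ satisfies $\sum_kD(Q_k\|\pi)\le\theta D(Q\|P_\pi^L)$.

(b) If $0<r<\theta$, there are functions $g_0,\dots,g_L$ with bounded logarithms such that the law $Q\propto\prod_kg_k(W_k)\,P^L_\pi$ satisfies $\sum_kD(Q_k\|\pi)>rD(Q\|P_\pi^L)$.

(c) $\theta(K^{\otimes n})=\theta(K)$.

(d) If $K$ is reversible and $\theta<\infty$, every law $\nu$ on $\X^2$ satisfies
\[D(\nu_0\|\pi)+D(\nu_1\|\pi)\le(1+\varrho)\,D(\nu\|P^1_\pi),\qquad\varrho=\frac{\theta-1}{\theta+1}.\]
\end{lemma}
\begin{proof}
We use the Donsker--Varadhan formula $D(\nu\|\mu)=\sup_u\{\E_\nu u-\log\E_\mu e^u\}$, with $u$ ranging over bounded functions.

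(a) Apply the formula to $\theta^{-1}\sum_ku_k(W_k)$ and use \eqref{eq:holder}. This gives $\sum_k(\E_{Q_k}u_k-\log\E_\pi e^{u_k})\le\theta D(Q\|P^L_\pi)$. Take the supremum over each $u_k$.

(b) Choose $g_k$ that violate \eqref{eq:holder}; for $r<1$ a single non-constant function does. Adding a small constant makes their logarithms bounded. With $Z=\E\prod_kg_k(W_k)$,
\[rD(Q\|P^L_\pi)=\sum_k\E_{Q_k}\log g_k^r-r\log Z<\sum_k\big(\E_{Q_k}\log g_k^r-\log\E_\pi g_k^r\big)\le\sum_kD(Q_k\|\pi).\]

(c) Applying \eqref{eq:holder} to one module at a time, with the others held fixed, gives $\theta(K^{\otimes n})\le\theta(K)$. Functions of one module give the reverse inequality.

(d) Write $D_i=D(\nu_i\|\pi)$ and assume that $D=D(\nu\|P^1_\pi)$ is finite. By reversibility the transpose of $\nu$ also has divergence $D$ from $P^1_\pi$. Consider the Markov chain of $2k$ steps whose consecutive pairs have laws alternating between $\nu$ and its transpose. By the chain rule, its divergence from $P_\pi^{2k}$ is $D_0+k(2D-D_0-D_1)$. Applying (a) and letting $k\to\infty$ gives $D_0+D_1\le\theta(2D-D_0-D_1)$, which rearranges to the claim.
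\end{proof}

\subsection{The ceiling}
\begin{theorem}[Ceiling]\label{thm:ceiling}
Let $\theta<\infty$ and $\pi_{\mathrm{root}}\le B\pi$. Put $\gamma=\theta$ if $K$ is reversible and $\gamma=\theta+\sqrt{2\theta(\theta-1)}$ otherwise, and let $N=B^2T^\gamma$. Then every search with budget $T$ satisfies
\[D\big(\mathrm{law}(X_J)\,\|\,\pi\big)\le\log N\qquad\text{and}\qquad\Pr(X_t\in A\text{ for some }t\le T)\le\sqrt{N\pi(A)}\]
for every measurable $A$. If $2T\ge\gamma$, the same holds with $N=B^2(2eT/\gamma)^\gamma$.
\end{theorem}
For independent proposals and $B=1$, the first inequality is the familiar $\log T$ bound for best-of-$T$.

For the proof, let $Y_0=X_J$ and let $Y_{s+1}$ be the parent of $Y_s$. Once the lineage reaches a fresh draw, continue it indefinitely by the time reversal of $K$ with respect to $\pi$, using new randomness. Fix an event $\mathcal E$ of probability $q>0$. Conditionally on $\mathcal E$, let $Q^\ell$ be the law of $(Y_\ell,\dots,Y_0)$ and $\mu_\ell$ the law of $Y_\ell$. Put
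\[H_\ell=D(\mu_\ell\|\pi),\qquad C_\ell=D(Q^\ell\|P^\ell_{\mu_\ell}).\]
By the chain rule, $D(Q^\ell\|P_\pi^\ell)=H_\ell+C_\ell$. The first term measures how unusual an ancestor is, and the second how much selection has acted since.

\begin{lemma}[What selection adds]\label{lem:lineage}
We have $\sup_\ell H_\ell<\infty$, and $C_\ell\le\log(B/q)+\log\sum_{j=1}^\ell\binom Tj$ for all $\ell\ge1$.
\end{lemma}
\begin{proof}
Fix $I=\{t_1<\dots<t_j\}$, and let $\Lambda_I$ be the event that $p(t_{i+1})=t_i$ for all $i<j$. For $\varphi\ge0$,
\begin{equation}\label{eq:dominate}
\E\big[1_{\Lambda_I}\,\varphi(X_{t_1},\dots,X_{t_j})\mid\mathcal F_{t_1}\big]\le\int\varphi\,\mathrm dP^{j-1}_{\delta_{X_{t_1}}}.
\end{equation}
To see this, condition on $\mathcal F_{t_j-1}$, integrate $X_{t_j}$ against $K(X_{t_{j-1}},\cdot)$, discard the indicator of $p(t_j)=t_{j-1}$, and repeat.

Let $\mathcal I$ consist of the last $\ell$ calls in the lineage of the output, or of all its calls if there are fewer. On $\{\mathcal I=I\}$ the event $\Lambda_I$ holds, and there are two cases. If $p(t_1)\ge1$, then $j=\ell$ and $Y_\ell=X_{p(t_1)}$. If $p(t_1)=0$, then $X_{t_1}$ is drawn from $\pi_{\mathrm{root}}\le B\pi$ and its ancestors follow the reversed walk. By \eqref{eq:dominate}, the measure $\Pr((Y_\ell,\dots,Y_0)\in\cdot\,,\ \mathcal I=I)$ is therefore at most $P^\ell_{\lambda_I}$, where
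\[\lambda_I=\Pr\big(p(t_1)\ge1,\ X_{p(t_1)}\in\cdot\,\big)+\Pr\big(p(t_1)=0\big)\,B\pi\]
has mass at most $B$. Let $\lambda$ be the sum of the $\lambda_I$ over $1\le|I|\le\ell$, and let $|\lambda|$ be its mass. Then $Q^\ell\le q^{-1}P^\ell_\lambda$, and the chain rule gives
\[C_\ell\le D\big(Q^\ell\,\|\,P^\ell_{\lambda/|\lambda|}\big)\le\log(|\lambda|/q).\]
This is the second claim. For the first, let $\mathcal I$ consist of all calls in the lineage. Its earliest call is fresh, so each of its at most $2^T$ values contributes at most $B\pi$ to the law of $Y_\ell$. Hence $\mu_\ell\le(2^TB/q)\,\pi$ for every $\ell$.
\end{proof}

\begin{lemma}[What inheritance retains]\label{lem:retain}
If $a,c\ge0$ and $C_\ell\le a+c\ell$ for all $\ell\ge1$, then $H_0\le\gamma c+2a$.
\end{lemma}
\begin{proof}
\emph{General $K$.} Lemma~\ref{lem:entropy}(a), applied to $Q^\ell$, gives $\sum_{s=0}^\ell H_s\le\theta(H_\ell+a+c\ell)$. In terms of
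\[S_\ell=\sum_{s<\ell}(H_s-\theta c)-\theta a-\theta(\theta-1)c,\]
this reads
\[S_\ell\le(\theta-1)(H_\ell-\theta c)=(\theta-1)(S_{\ell+1}-S_\ell).\]
It follows that $S_\ell\le0$ for all $\ell\ge1$. This is immediate if $\theta=1$. If $\theta>1$, a single positive term would make the sequence grow geometrically, whereas the middle expression is bounded by Lemma~\ref{lem:lineage}.

By data processing, $H_0\le D(Q^s\|P^s_\pi)\le H_s+a+cs$ for $s\ge1$. Substituting these lower bounds on $H_s$ into $S_\ell\le0$ and dividing by $\ell$ gives
\[H_0\le\Big(\theta+\frac{\ell-1}2+\frac{\theta(\theta-1)}\ell\Big)c+\Big(1+\frac{\theta-1}\ell\Big)a.\]
Take $\ell=\lfloor u\rfloor+1$ with $u=\sqrt{2\theta(\theta-1)}\ge\theta-1$. The two brackets are then at most $\theta+u$ and $2$.

\emph{Reversible $K$.} Let $c_s$ be the divergence of the law of $(Y_{s+1},Y_s)$, given $\mathcal E$, from $P^1_{\mu_{s+1}}$. The chain rule and convexity give $\sum_{s<\ell}c_s\le C_\ell$. Lemma~\ref{lem:entropy}(d) gives $H_s\le\varrho H_{s+1}+(1+\varrho)c_s$. Since the $H_s$ are bounded and $\varrho<1$, iteration yields
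\[H_0\le(1+\varrho)\sum_{s\ge0}\varrho^sc_s=(1+\varrho)(1-\varrho)\sum_{\ell\ge1}\varrho^{\ell-1}\sum_{s<\ell}c_s\le(1+\varrho)\Big(a+\frac c{1-\varrho}\Big)\le2a+\theta c.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ceiling}]
The sum $\sum_{j=1}^\ell\binom Tj$ is at most $T^\ell$, so Lemma~\ref{lem:retain} applies with $a=\log(B/q)$ and $c=\log T$. The sum is also at most $e^{Tx}x^{-\ell}$ for $0<x\le1$. When $2T\ge\gamma$, the choice $x=\gamma/(2T)$ allows $a=\log(B/q)+\gamma/2$ and $c=\log(2T/\gamma)$. For either value of $N$ we obtain $H_0\le\log(N/q^2)$.

Taking $\mathcal E$ to be the whole sample space proves the first claim. For the second, let $\mathcal E$ be the event that $A$ is visited, and on that event let $J$ be the time of the first visit. Then $\mu_0(A)=1$, so $\log(1/\pi(A))\le H_0\le\log(N/q^2)$.
\end{proof}

\subsection{Best-of-$N$, the tilt, and score inflation}
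\begin{corollary}\label{cor:tilt}
Under the conditions of Theorem~\ref{thm:ceiling}, the following hold for every quality function $f:\X\to\mathbb R$.

(a) If $Z_1,\dots,Z_M$ are drawn from $\pi$, independently of each other and of the search, then
\[\Pr\big(\max_tf(X_t)>\max_if(Z_i)\big)\le\sqrt{N/(M+1)}.\]

(b) Suppose that $\kappa(\beta)=\log\E_\pi e^{\beta f}$ is finite for all real $\beta$, and let $\pi_\beta\propto e^{\beta f}\pi$. Then $\E f(X_J)\le\kappa'(\beta)$ for every $\beta>0$ with $D(\pi_\beta\|\pi)\ge\log N$.

(c) Suppose that $f$ is the expected score on a random task, with scores in $[0,1]$, and that $\hat f$ is the mean score on a pool of $m$ i.i.d.\ tasks. The search may use the pool in any way, provided that $K$ and $\pi_{\mathrm{root}}$ do not depend on it. Then $\E[\hat f(X_J)-f(X_J)]\le\sqrt{\log N/(2m)}$.
\end{corollary}
\begin{proof}
(a) Condition on the $Z_i$ and take $A=\{f>\max_if(Z_i)\}$. Then use Jensen's inequality and $\E\pi(A)\le1/(M+1)$.

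(b) The Donsker--Varadhan inequality gives $\beta\,\E f(X_J)\le\log N+\kappa(\beta)$, and $D(\pi_\beta\|\pi)=\beta\kappa'(\beta)-\kappa(\beta)$.

(c) Apply the theorem for each value of the pool. The joint law of pool and output then has divergence at most $\log N$ from the product of the pool's law with $\pi$. Under that product, Hoeffding's lemma gives $\log\E e^{\lambda(\hat f-f)}\le\lambda^2/(8m)$. Hence $\lambda\,\E[\hat f(X_J)-f(X_J)]\le\log N+\lambda^2/(8m)$, and we optimise over $\lambda>0$.
\end{proof}
Part (b) attaches a temperature to the budget. Its proof also bounds the time needed to approach the stationary level of \citet{li2026}. With $B=1$ and $\beta>0$, no search reaches mean quality $\kappa'(\beta)$ in fewer than $\exp(D(\pi_\beta\|\pi)/\gamma)$ calls.

\subsection{Computing the inheritance time}
The next proposition collects standard ways to bound $\theta$. Its proof is in Appendix~\ref{app:proofs}.

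\begin{proposition}\label{prop:compute}
(a) Let $0\le\varrho<1$. If $K$ satisfies the hypercontractive inequality $\E[g_0(W_0)g_1(W_1)]\le\|g_0\|_{1+\varrho}\|g_1\|_{1+\varrho}$ for bounded $g_0,g_1\ge0$, then $\theta\le(1+\varrho)/(1-\varrho)$. For reversible $K$ the converse holds.

(b) If a bounded function has summable autocorrelations $\rho_k$ along the calibration walk, then $\theta\ge1+2\sum_{k\ge1}\rho_k$.

(c) Every finite irreducible aperiodic kernel has $\theta<\infty$.
\end{proposition}

\begin{example}[Autoregressive and bitwise mutation]
Let $y=\rho x+\sqrt{1-\rho^2}\,z$ on $\mathbb R^n$, with $z$ standard Gaussian and $0\le\rho<1$. The inequality in (a) holds with $\varrho=\rho$ \citep{nelson1973}. Part (b), applied to truncations of a coordinate, then shows that $\theta=(1+\rho)/(1-\rho)$. Flipping each of $n$ bits with probability $p\in(0,1/2]$ gives $\varrho=1-2p$ \citep{bonami1970} and $\theta=(1-p)/p$. In both cases the ceiling is the same in every dimension and for every quality function.
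\end{example}

\section{Keep-if-better, the exponent, and the role of reversibility}
\subsection{Noisy keep-if-better attains the inheritance time}
\begin{theorem}[Attainment]\label{thm:attain}
Let $K$ be mixing and $0<r<\theta\le\infty$. There are an integer $L$, quality functions $f_n:\X^{nL}\to\{-1,0,\dots,L\}$ and budgets $T_n\to\infty$ with the following properties.

(a) Run regime R or regime C with operator $K^{\otimes nL}$, from one draw of $\pi^{\otimes nL}$, with a suitable minibatch size $m=O(\log T_n)$. With probability tending to one it ends at quality $L$, after at most $T_n$ calls and $T_n$ single evaluations.

(b) $T_n^r\,\pi^{\otimes nL}(f_n=L)\to0$. Thus, with probability tending to one, $T_n^r$ independent samples contain no candidate of quality $L$.
\end{theorem}
The idea is to let different modules follow a path law that violates \eqref{eq:holder}, with different delays. The final candidate then displays all marginals of that path at once, while each generation pays for the path at most once.

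\begin{proof}
\emph{Step 1: a path that starts in equilibrium.} Take $g_0,\dots,g_\ell$ from Lemma~\ref{lem:entropy}(b). For $M\ge1$ put $L=M+\ell$ and $G=\prod_kg_k(W_{M+k})$. Define $Q$ by $\mathrm dQ/\mathrm dP_\pi^L=G/\E[G\mid W_0]$, so that $Q_0=\pi$.

By mixing, this density differs from $G/\E G$ by $o(1)$ in $L^1$ as $M\to\infty$. The same then holds for the densities of the marginals. All these densities take values in a fixed compact subset of $(0,\infty)$, on which $x\log x$ is Lipschitz. The strict inequality of Lemma~\ref{lem:entropy}(b) therefore survives for large $M$:
\[H:=\sum_{k=1}^LD(Q_k\|\pi)>rC,\qquad C:=D(Q\|P^L_\pi).\]
Fix such an $M$, and fix $\epsilon>0$ with $H-\epsilon>r(C+\epsilon)$. Since $G$ is a product, $Q$ is a Markov chain with transitions $w_k(x,y)K(x,\mathrm dy)$, where $\log w_k$ is bounded. Moreover $C=\sum_{k=1}^Lc_k$, with $c_k=\E_Q\log w_k(W_{k-1},W_k)\ge0$.

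\emph{Step 2: delays.} A block consists of $L$ independent modules started from $\pi$. Module $i$ takes $L-i$ steps of $K$ and then the first $i$ steps of $Q$. Let $(\mathbf Z_j)_{j=0}^L$ consist of $n$ independent blocks, and write $\mathbf K=K^{\otimes nL}$ and $\boldsymbol\pi=\pi^{\otimes nL}$.

Let $\mathbf w_j$ be the density of the $j$-th transition with respect to $\mathbf K$. Then $\log\mathbf w_j(\mathbf Z_{j-1},\mathbf Z_j)$ is a sum of $n$ bounded i.i.d.\ variables with mean $\sum_{k\le j}c_k\le C$. Let $\mathbf u$ be the density of $\mathbf Z_L$ with respect to $\boldsymbol\pi$. Then $\log\mathbf u(\mathbf Z_L)$ is a sum of $n$ bounded i.i.d.\ variables with mean $H$.

\emph{Step 3: a ladder.} Put $\delta=\frac12e^{-n(C+\epsilon)}$ and define
\[A_L=\{\mathbf u\ge e^{n(H-\epsilon)}\},\qquad A_{j-1}=\{x:\mathbf K(x,A_j)\ge\delta\}\quad(j=L,\dots,1).\]
Markov's inequality gives $\boldsymbol\pi(A_L)\le e^{-n(H-\epsilon)}$, and the law of large numbers gives $\Pr(\mathbf Z_L\in A_L)\to1$. Given $\mathbf Z_{j-1}=x\notin A_{j-1}$, the event $\{\mathbf Z_j\in A_j,\ \mathbf w_j\le1/(2\delta)\}$ has probability at most $1/2$. Hence
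\[\tfrac12\Pr(\mathbf Z_{j-1}\notin A_{j-1})\le\Pr(\mathbf Z_j\notin A_j)+\Pr\big(\mathbf w_j(\mathbf Z_{j-1},\mathbf Z_j)>1/(2\delta)\big).\]
The last term tends to zero by the law of large numbers. Backward induction gives $\boldsymbol\pi(A_0)=\Pr(\mathbf Z_0\in A_0)\to1$. Let $f_n(x)$ be the largest $j$ with $x\in A_j$, or $-1$ if there is none. Every parent with $0\le f_n<L$ has a strictly better child with probability at least $\delta$.

\emph{Step 4: the search.} Run $t=\lceil n/\delta\rceil$ steps with $m=\lceil16\sigma^2\log t\rceil$, and put $T_n=2mt$. A score is wrong by $1/2$ or more with probability at most $2t^{-2}$. So with probability tending to one, both regimes accept every strictly better child and reject every strictly worse one.

Split the run into $L$ stretches of at least $\lfloor t/L\rfloor$ steps. The probability that, throughout a given stretch, the quality stays in $[0,L)$ and no better child is proposed is at most $(1-\delta)^{\lfloor t/L\rfloor}\to0$. Since $\boldsymbol\pi(A_0)\to1$, this proves (a). Part (b) follows from $T_n=e^{n(C+\epsilon)+o(n)}$ and the choice of $\epsilon$.
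\end{proof}

\subsection{The exponent}
\begin{theorem}[Inheritance determines the exponent]\label{thm:main}
Let $K$ be mixing. Then $\Gamma(K)$ is finite if and only if $\theta$ is finite, and in that case
\[\theta\le\Gamma(K)\le\theta+\sqrt{2\theta(\theta-1)}<(1+\sqrt2)\,\theta.\]
If $K$ is also reversible, then $\Gamma(K)=\theta$. For every $\eta>0$ there is a mixing kernel on a finite space with $\Gamma(K)\ge(1+\sqrt2-\eta)\,\theta(K)$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:attain} gives $\Gamma\ge\theta$. By Lemma~\ref{lem:entropy}(c), Theorem~\ref{thm:ceiling} applies to $K^{\otimes n}$ with the same $\gamma$ for all $n$. A search that visits a set of mass at most $T^{-r}$ with probability $1/2$ thus has $1/4\le T^{\gamma-r}$, and so $\Gamma\le\gamma$. The kernels of the last statement are constructed in Appendix~\ref{app:proofs}.
\end{proof}
By Proposition~\ref{prop:compute}(a), this gives hypercontractivity an algorithmic meaning. A reversible mixing operator is hypercontractive exactly when the advantage of search over independent sampling is bounded by a polynomial that does not depend on the dimension. Mixing cannot be dropped, since the identity kernel has $\theta=\infty$ and $\Gamma=1$.

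\section{Additive quality: the optimal level from calibration}
The exponent $\Gamma$ describes the most favourable quality function. We now fix one. Let $\X$ be finite, let $K$ be irreducible and aperiodic, and let $f$ have mean $0$ and variance $1$ under $\pi$. A candidate $x\in\X^n$ has quality $F(x)=n^{-1/2}\sum_if(x_i)$. The operator is $K^{\otimes n}$ and the root law is $\pi^{\otimes n}$. Define
\[v_k=\|K^kf\|_2^2-\|K^{k+1}f\|_2^2,\qquad h=\sum_{k\ge0}\sqrt{v_k}.\]
The number $\|K^kf\|_2^2$ is the correlation between the qualities at the ends of two independent unselected $k$-step walks from a common equilibrium start. It can be measured without knowing the modules. For reversible $K$ it is the autocorrelation $\rho_{2k}$ of a single walk.

\begin{definition}[Rollout selection of depth $L$]
Let $m=\lceil\log T\rceil$ and $M=\lfloor(T-1)/(L(1+mL))\rfloor$. Start from a fresh draw. For $k=L-1,\dots,0$, draw $M$ children of the incumbent. From each child run $m$ independent unselected walks of $k$ steps, and evaluate each endpoint once. The child with the highest average becomes the incumbent.
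\end{definition}
The procedure uses at most $T$ calls and $T$ evaluations, and it never inspects a candidate.

\begin{theorem}[Optimal level]\label{thm:additive}
In this setting let $n\to\infty$ and $T\to\infty$ with $\log T=o(n)$, and fix $\eta>0$.

(a) For every sequence of searches, $\max_tF(X_t)\le(h+\eta)\sqrt{2\log T}$ with probability tending to one.

(b) For every sufficiently large fixed $L$, rollout selection returns a candidate of quality at least $(h-\eta)\sqrt{2\log T}$ with probability tending to one.
\end{theorem}
The proof is in Appendix~\ref{app:proofs}. It splits the quality of a candidate into contributions from the mutations in its lineage. The mutation $k$ generations back contributes variance $v_k$, and selection can push it $\sqrt{2\log T}$ standard deviations. Theorem~\ref{thm:ceiling} ensures that no search reaches parents at which these variances are different.

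Best-of-$N$ reaches $(1+o(1))\sqrt{2\log N}$ in this regime, so on this task $T$ calls are worth $T^{h^2+o(1)}$ independent samples. Since $\sum_kv_k=1$, we have $h\ge1$. The noise level does not enter the first-order answer. For reversible $K$ with $\rho_k=\rho^k$ and $\rho\ge0$, we get $h^2=(1+\rho)/(1-\rho)$, the constant that \citet{brandenberger2026} obtain in one Gaussian dimension. For the form $\rho_k=s\,r^k$ ($k\ge1$) that \citet{li2026} fits to LLM calibration walks,
\[h=\sqrt{1-sr^2}+\frac{r}{1-r}\sqrt{s(1-r^2)}.\]
At a fixed parent--child correlation $sr\in(0,1)$, this tends to infinity as $r\to1$. The parent--child correlation alone therefore does not determine the value of iteration.

\section{Related work}
\paragraph{Models of LLM-guided search.} The kernel model, regimes R and C, and the aim of predicting search from unselected walks are taken from \citet{li2026}. The closest result to ours is Theorem~1 of \citet{brandenberger2026}. It finds the optimal value over all policies when candidates are real numbers and the operators are linear with Gaussian noise, and it also covers recombination. Its upper bound uses the first time the best value passes a level, which relies on the value being the whole state. Our Theorem~\ref{thm:ceiling} places no condition on the quality function, and Theorem~\ref{thm:additive} allows inherited features that the parent's quality does not reveal. Definition~\ref{def:search} is the rewinding model of \citet{azarmehr2026rewind} with fresh draws added. For finite chains, \citet{azarmehr2026cat} show that keep-if-better, applied to the optimal expected hitting time, is an optimal way to reach a given target, and that it tolerates independent noise. They describe the optimal algorithm for each target, whereas we bound its advantage over independent sampling across all targets.

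\paragraph{Entropy bounds for selection.} For the relative entropy of best-of-$N$ see \citet{beirami2024}. Deriving a bound on selection bias from an information bound, as in Corollary~\ref{cor:tilt}(c), follows \citet{russo2016}. Counting possible lineages is the family-tree method of evolutionary computation \citep{witt2006,lehre2012}, and Step~4 of Theorem~\ref{thm:attain} is a standard fitness-level argument. Counting whole lineages gives only $N=2^T$. Lemma~\ref{lem:retain} is what reduces this to a polynomial.

\paragraph{Decoupling and hypercontractivity.} \citet{guerra1975} derived inequalities like \eqref{eq:holder} from hypercontractivity, and \citet{klein1982} proved them for stationary Gaussian processes. Entropic descriptions of hypercontractivity, and their relation to sets in product spaces, are due to \citet{ahlswede1976} and \citet{nair2014}. Step~3 of Theorem~\ref{thm:attain} uses the same change of measure on typical sets. The sum $h$ appears in the projective condition of \citet{hannan1973} for the central limit theorem. Describing a landscape by the autocorrelation of a random walk goes back to \citet{weinberger1990}, and judging a parent by its descendants is the breeder's progeny test. We are not aware of earlier work that identifies $\theta$ or $h^2$ as the exponent of adaptive search.

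\section{Discussion and limitations}
\paragraph{What to measure before searching.} Dependence between successive candidates reduces the effective sample size of an average by a factor. Under selection it can raise the effective sample size to a power. A calibration should therefore record how correlations decay, as well as the distribution of quality. For additive quality the correlations of forked walks give the optimal first-order level. For a general operator they give lower bounds on $\theta$, while an upper bound requires a model of the operator, because $\theta$ is sensitive to rare events.

\paragraph{Limitations.} Each child depends on one parent through a fixed kernel. Prompts that contain several parents, or feedback from earlier evaluations, are not covered. We do not know $\theta$ or $B$ for any actual LLM operator, and we report no experiments. Theorem~\ref{thm:attain} uses product spaces and constructed quality functions, so the ceiling may be far from tight on a given task or for a single copy of $K$. Theorem~\ref{thm:additive} is asymptotic and is not a prediction for runs of a few hundred steps. It also leaves open how close regimes R and C come to the optimum for additive quality.

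\appendix
\section{Proofs}\label{app:proofs}

\paragraph{Proposition~\ref{prop:compute}.}
(a) The arguments for Lemma~\ref{lem:entropy}(a) and (b), with $L=1$, show that the hypercontractive inequality is equivalent to the entropy inequality displayed in Lemma~\ref{lem:entropy}(d). That lemma therefore gives the converse statement.

For the direct statement, take $Q$ with $D(Q\|P^L_\pi)<\infty$. Put $D_k=D(Q_k\|\pi)$, and let $c_k$ be the divergence of the $(k,k+1)$ marginal of $Q$ from $P^1_{Q_k}$. The entropy inequality gives $D_{k+1}\le\varrho D_k+(1+\varrho)c_k$. Summing over $k$,
\[(1-\varrho)\sum_kD_k\le D_0+(1+\varrho)\sum_kc_k\le(1+\varrho)D(Q\|P^L_\pi).\]
Lemma~\ref{lem:entropy}(b) now gives the bound on $\theta$.

(b) Let $f$ be the function. Put $g_k=e^{\lambda f}$ in \eqref{eq:holder}, take logarithms and compare the terms of order $\lambda^2$. This gives $\operatorname{Var}\sum_{k=0}^Lf(W_k)\le\theta(L+1)\operatorname{Var}_\pi f$. Let $L\to\infty$.

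(c) Let $\Pi g=\E_\pi g$ and $R_t=tI+(1-t)\Pi$. For $t=(\min_x\pi(x))^{1/4}/\sqrt3$, the general hypercontractivity theorem states that $\|R_tg\|_2\le\|g\|_{4/3}$ for all $g$ \citep[Ch.~10]{odonnell2014}. For large $j$ we have $K^j\ge(1-t^2)\Pi$ entrywise. Then $K^j=t^2K'+(1-t^2)\Pi=R_tK'R_t$ for a Markov kernel $K'$ that preserves $\pi$. Since $K'$ is a contraction of $L^2(\pi)$, the kernel $K^j$ satisfies (a) with $\varrho=1/3$, and $\theta(K^j)\le2$. H\"older's inequality over the residue classes of $k$ modulo $j$ gives $\theta(K)\le j\,\theta(K^j)$. \qed

\paragraph{Theorem~\ref{thm:main}, optimality of $1+\sqrt2$.}
We build a kernel in which a lineage first drifts slowly to rarity $T^{-r}$ and then spends about $\sqrt2\,r$ generations gaining almost a factor $T$ in each.

\emph{The profile.} Fix $r\ge2$ and $\lambda\in(0,1)$, and put $s=r+1$. Let $j_0$ be the largest integer with $j_0(j_0+1)/2\le r(r-1)$. Let $d_1<\dots<d_L$ rise from $d_1=1$ to $r$ in small equal increments, and then make $j_0$ increments of size $\lambda$. All increments are less than $1$, and $d_L=r+\lambda j_0$. If the initial increments are small enough, then
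\begin{equation}\label{eq:window}
\sum_{k=i}^jd_k\le r(d_i+j-i)\qquad\text{for all }i\le j.
\end{equation}
Indeed, \eqref{eq:window} is equivalent to $\sum_{k=i}^j(d_k-r)\le r(d_i-1)$. The positive terms on the left total at most $\lambda r(r-1)$, which settles the case $d_i\ge1+\lambda(r-1)$. The case $d_j\le r$ is trivial. In the remaining case the sum includes every $k$ with $1+\lambda(r-1)\le d_k\le r$. These terms total less than $-r^2$ when the increments are small, so the sum is negative.

\emph{A chain of rare bits.} For small $\epsilon>0$, let $U_1,\dots,U_L$ be the following Markov chain of bits, with $U_0=0$. We set $U_k=1$ with probability $\epsilon$ if $U_{k-1}=1$, and with probability $\epsilon^{d_k}$ otherwise. As $\epsilon\to0$, the probability that the set of ones equals $\omega$ is $(1+o(1))\epsilon^{\chi(\omega)}$. Here $\chi(\omega)$ is the sum of $d_i+j-i$ over the maximal runs $[i,j]$ of $\omega$.

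By \eqref{eq:window}, $r\chi(\omega)\ge\sum_{k\in\omega}d_k$. Since the increments are less than $1$, also $\chi(\omega)>\max_{k\in\omega}d_k$ when $|\omega|\ge2$. In particular $p_k:=\Pr(U_k=1)=(1+o(1))\epsilon^{d_k}$.

For $|S|\ge2$ put $m_S=\E\prod_{k\in S}(U_k-p_k)$ and $q=\min(|S|,s)$. Expanding the product bounds $|m_S|$ by finitely many terms $O(\epsilon^c)$, where $c=\chi(\omega)+\sum_{k\in S\setminus S'}d_k$ for some $S'\subseteq S$ and $\omega\supseteq S'$. Each such $c$ satisfies $rc\ge\sum_{k\in S}d_k$ and $c>\max_{k\in S}d_k$. Hence $qc>\sum_{k\in S}d_k$, and
\begin{equation}\label{eq:moment}
m_S=o\Big(\prod_{k\in S}p_k^{1/q}\Big).
\end{equation}

\emph{The bits decouple at exponent $s$.} We claim that, for small $\epsilon$ and all $g_k\ge0$,
\begin{equation}\label{eq:bits}
\E\prod_kg_k(U_k)\le\prod_k\big(\E g_k(U_k)^s\big)^{1/s}.
\end{equation}
Normalise so that $g_k(U_k)=1+a_k(U_k-p_k)$, and put $u_k=p_k\max(a_k^2,|a_k|^s)$. For $z\ge-1$, the expression $(1+z)^s-1-sz$ is at least a positive constant, depending on $s$, times $\max(z^2,|z|^s)$. Since $p_k\le1/2$, the right side of \eqref{eq:bits} is at least $\Psi=\prod_k(1+c_su_k)^{1/s}$ for some $c_s>0$.

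The left side equals $1+\sum_{|S|\ge2}m_S\prod_{k\in S}a_k$. By \eqref{eq:moment} and $2\le q\le s$, each term of the sum is bounded both by $o(1)\prod_{k\in S}u_k^{1/q}$ and by $o(1)\prod_{k\in S}u_k^{1/s}$, uniformly in the $a_k$. If all $u_k\le1$, the first product is at most $\max_ku_k=O(\Psi-1)$, because $|S|\ge q$. Otherwise $\Psi\ge(1+c_s)^{1/s}$, and the second product is $O(\Psi)=O(\Psi-1)$. The left side is thus at most $1+o(1)(\Psi-1)\le\Psi$, which proves \eqref{eq:bits}.

\emph{The kernel.} Let $\X=\{0,1\}^L$. Given a parent $x$, draw the bits of the child independently: $y_1$ from the law of $U_1$, and $y_k$ from the law of $U_k$ given $U_{k-1}=x_{k-1}$. All transition probabilities are positive, so $K$ is mixing. Its equilibrium is the product of the laws of the $U_k$.

In the stationary walk, the diagonals $(W_{t+k,k})_{k=1}^L$ are independent copies of $U$, and each $W_t$ contains at most one bit of each diagonal. Applying \eqref{eq:bits} to one diagonal at a time gives $\theta(K)\le s$.

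In $\X^n$, let $A_k$ be the set where bit $k$ equals $1$ in every module, and let $A_0=\X^n$. A parent in $A_{k-1}$ has a child in $A_k$ with probability $\epsilon^n$. Climbing through these sets takes $L\epsilon^{-n}$ mutations in expectation. So $T=1+\lceil2L\epsilon^{-n}\rceil$ calls reach $A_L$, which has mass $p_L^n$, with probability at least $1/2$. Letting $n\to\infty$ gives $\Gamma(K)\ge\log p_L/\log\epsilon$, and this tends to $r+\lambda j_0$ as $\epsilon\to0$. Finally, $(r+\lambda j_0)/(r+1)\to1+\sqrt2$ as $r\to\infty$ and $\lambda\to1$. \qed

\paragraph{Theorem~\ref{thm:additive}.}
Write $z=\sqrt{2\log T}$, so that $z\to\infty$ and $z=o(\sqrt n)$. ``With high probability'' means with probability tending to one. Put $f_k=K^kf$ and $F_k(x)=n^{-1/2}\sum_if_k(x_i)$, the expected quality after $k$ unselected steps from $x$. The norms $\|f_k\|_\infty$ decay geometrically, so $h<\infty$. By Proposition~\ref{prop:compute}(c) and Lemma~\ref{lem:entropy}(c), Theorem~\ref{thm:ceiling} holds with a finite $\gamma$ that does not depend on $n$.

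For a parent $x$ and child $y$, let $\xi_k(x,y)=F_k(y)-F_{k+1}(x)$. Along any lineage $Y_L,\dots,Y_0$,
\begin{equation}\label{eq:telescope}
F(Y_0)=\sum_{k<L}\xi_k(Y_{k+1},Y_k)+F_L(Y_L).
\end{equation}
Given the past, the variable $\xi_k$ at a call with parent $x$ is a sum of $n$ independent centred terms, each bounded by $2\|f\|_\infty/\sqrt n$. Its variance is
\[V_k(x)=\frac1n\sum_i\big(K(f_k^2)-f_{k+1}^2\big)(x_i),\]
which has mean $v_k$ under $\pi^{\otimes n}$. Fix $L$ and $\epsilon\in(0,1)$. Call $x$ \emph{typical} if $|\sqrt{V_k(x)}-\sqrt{v_k}|\le\epsilon$ for all $k<L$. By Hoeffding's inequality, the atypical set has mass $e^{-\Omega(n)}$. Since $T^\gamma=e^{o(n)}$, Theorem~\ref{thm:ceiling} shows that, with high probability, every candidate in a search of budget $O(T)$ is typical.

(a) Replace each fresh draw by a fresh draw followed by $L$ unselected steps. The law of the original candidates is unchanged, each of them now has $L$ ancestors, and the budget is at most $(L+1)T$.

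At a typical parent, Bernstein's inequality gives
\[\Pr\big(\xi_k>(\sqrt{v_k}+2\epsilon)z\big)\le\exp\Big(-\frac{(\sqrt{v_k}+2\epsilon)^2z^2}{2(\sqrt{v_k}+\epsilon)^2+o(1)}\Big)=o(1/T).\]
By a union bound, with high probability this happens at no call and for no $k<L$.

With $b=\|f_L\|_\infty\sqrt{\gamma+1}$, Hoeffding's inequality gives $\pi^{\otimes n}(F_L>bz)\le T^{-\gamma-1}$. By Theorem~\ref{thm:ceiling}, with high probability no candidate has $F_L>bz$. Now \eqref{eq:telescope} gives $\max_tF(X_t)\le(h+2L\epsilon+b)z$. Choose $L$ so that $b\le\eta/2$, and then $\epsilon\le\eta/(4L)$.

(b) Take $L$ with $\sum_{k<L}\sqrt{v_k}\ge h-\eta/2$. Take $\epsilon<\eta/(4L)$, and also less than half of each nonzero $\sqrt{v_k}$ with $k<L$.

At stage $k$, the average computed for a child $y$ is $F_k(y)$ plus a centred sub-Gaussian error with variance proxy $(\|f\|_\infty^2+\sigma^2)/m$. Since $m\ge\log T$, with high probability all these errors are at most $2(\|f\|_\infty^2+\sigma^2)^{1/2}$ in absolute value. The retained child then maximises $\xi_k$ among the $M$ children up to $O(1)$.

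We use Kolmogorov's lower exponential bound \citep[Thm.~5.2.2]{stout1974}. Let $S$ be a sum of independent centred variables, each bounded by $c\sqrt V$, where $V=\operatorname{Var}S$. Then for every $\epsilon'>0$,
\[\Pr\big(S>u\sqrt V\big)\ge e^{-(1+\epsilon')u^2/2},\]
provided that $u$ is large enough and $uc$ is small enough, both in terms of $\epsilon'$ only.

If $v_k>0$ and the parent $x$ is typical, apply this with $u=(1-\epsilon)z$ and $1+\epsilon'=1/(1-\epsilon)$. Each child independently has $\xi_k>(1-\epsilon)z\sqrt{V_k(x)}$ with probability at least $T^{-(1-\epsilon)}$. Since $M=T^{1-o(1)}$ and $v_k\le1$, with high probability some child has $\xi_k\ge(\sqrt{v_k}-2\epsilon)z$. If $v_k=0$, then $\xi_k=0$ almost surely because $\pi$ has full support, and the same inequality holds.

Finally, $F_L$ at the initial draw has mean zero and variance at most $1$, so it is $o(z)$ in probability. By \eqref{eq:telescope}, with high probability the output has quality at least $(h-\eta/2-2L\epsilon-o(1))z\ge(h-\eta)z$. \qed
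\end{document}
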